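# A Polynomial-Time Approximation Scheme for Scheduling Dual-Criticality Implicit-Deadline Systems on Multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed-criticality (MC) scheduling of dual-criticality implicit-deadline sporadic tasks on $m$ identical processors, with preemption and migration. The best known polynomial-time algorithms are fluid algorithms with a speed-up bound of $4/3$. This bound is optimal against a clairvoyant scheduler. However, the dual-rate and multi-rate fluid models also lose the full factor $4/3$ against non-clairvoyant schedulers. We show that this second loss can be made arbitrarily small. For every $\varepsilon>0$ we give a schedulability test that accepts every system that some non-clairvoyant algorithm can schedule at speed $1/(1+\varepsilon)$. Whenever it accepts, it returns a correct non-clairvoyant scheduler for unit speed. Its running time is $f(\varepsilon)$ times a polynomial in the input length, with no restriction on $m$, the utilizations or the periods. It also keeps the bound $4/3$ against clairvoyant schedulers. The function $f$ is computable but very large, so the result is theoretical.

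## 1 Introduction

Algorithms for Vestal's mixed-criticality model [15] are commonly compared through their *speed-up bound*, the extra speed they need to match a clairvoyant scheduler. For dual-criticality implicit-deadline tasks on multiprocessors, the dual-rate algorithms MC-Fluid [11] and MCF [4] attain the optimal bound $4/3$. Ramanathan, Easwaran and Cho [14] observed that these algorithms still reject systems that can be scheduled. They introduced a multi-rate model and an assignment strategy, SOMA, that dominates the dual-rate algorithms and has the same bound.

The speed-up bound cannot record such progress, because no non-clairvoyant algorithm has a bound below $4/3$ [2]. Following Agrawal and Baruah [1], we therefore also use the *approximation ratio*, the extra speed needed to match the best non-clairvoyant scheduler. It never exceeds the speed-up bound, so SOMA has ratio at most $4/3$. The next example shows that no assignment strategy for the multi-rate model has a smaller ratio, for any $m$.

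**Example 1.** The system of Table 1 can be scheduled on $m$ unit-speed processors. Place one task of each kind on every processor, and give priority to the HI-task. Without overruns the HI-task uses at most one time unit in any window of length $3$, so the LO-task meets its deadlines.

Now consider the multi-rate model at speed $s\ge1$. A HI-job with LO-mode rate $\theta$ may overrun after $1/\theta$ time units, and then needs $2/s$ more. Hence $\theta\ge s/(3s-2)$. The LO-mode rates fit only if $2/3+s/(3s-2)\le s$, that is, $(3s-4)(3s-1)\ge0$. Thus $s\ge4/3$, whatever rates are used after the mode switch.

| Tasks | Copies | LO-WCET | HI-WCET | Period |
|---|---|---|---|---|
| HI | $m$ | 1 | 3 | 3 |
| LO | $m$ | 2 | – | 3 |

*Table 1: A system that is schedulable at speed 1 but needs speed 4/3 in the multi-rate model.*

To remove this loss, we let the rates depend on the history of the system in both modes. The best such policy solves a game with many tasks and many time scales. We reduce that game, at a small cost in speed, to one whose size depends only on the desired accuracy.

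**Contributions.** The results below concern dual-criticality implicit-deadline sporadic tasks on identical processors.

- We define an adaptive fluid model that is equivalent to general non-clairvoyant scheduling (Sect. 3).
- We reduce any system to a bounded number of tasks, and express its approximate schedulability as a finite game (Sect. 4).
- We show that large gaps between periods can be shortened at almost no cost (Sect. 5).
- We obtain approximation ratio $1+\varepsilon$ in time $f(\varepsilon)\cdot\mathrm{poly}$, with $m$ part of the input, while keeping the speed-up bound $4/3$ (Theorem 3 in Sect. 6). Taking $\varepsilon=0$ is impossible in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Related Work.** Baruah et al. [2] proved that EDF-VD has the optimal speed-up bound $4/3$ on one processor. Its global and partitioned extensions have bounds $\sqrt5+1$ [12] and $8/3-4/(3m)$ [3]. Lee et al. [11] introduced MC-Fluid, and Baruah, Easwaran and Guo [4] proved the bound $4/3$ for it and for MCF. The multi-rate model is due to Ramanathan et al. [14].

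Agrawal and Baruah [1] separated the loss caused by non-clairvoyance from the loss caused by limited computation, and examined both for existing algorithms. Example 1 is in the spirit of their work. To our knowledge, no polynomial-time algorithm with approximation ratio below $4/3$ was known for our problem, even for $m=1$.

Several of our tools have precedents. Bonifaci and Marchetti-Spaccamela [5] modelled online sporadic scheduling as a finite game of exponential size. Günther et al. [9] reduced other online scheduling problems to finite ones at a $1+\varepsilon$ loss. Section 4 adapts the shifting technique [10] and linear grouping [8]. Lemma 7 is close in spirit to weak approachability [16], and uses the cycle decomposition familiar from mean-payoff games [6].

**Organization.** Section 2 fixes notation, and Sect. 3 introduces the adaptive model. Section 4 derives the test, and Sect. 5 proves two further properties of the model. Section 6 gives the algorithm and the main theorem. Section 7 concludes.

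## 2 System Model

A system $\tau$ consists of $n$ sporadic tasks with rational parameters. Task $\tau_i$ releases jobs at least $T_i$ apart, and each job is due $T_i$ after its release. A *HI-task* has worst-case execution times, or *budgets*, $0<C_i^L\le C_i^H$. A *LO-task* has a single budget $C_i^L>0$. Unlike [14], we put $C_i^H=0$ for LO-tasks, since they are owed nothing in HI-mode. We write
$$u_i^\chi=C_i^\chi/T_i\quad(\chi\in\{L,H\}),\qquad u_i=\max\{u_i^L,u_i^H\},$$
and call $u_i$ the *utilization* of $\tau_i$.

On $m$ processors of speed $s$, a fluid schedule gives each job a rate in $[0,s]$ at each time, with total at most $sm$. Ordinary preemptive schedules are a special case.

**MC Modes.** Each job has an unknown execution time, at most its larger budget. It signals completion at the instant it has received that much service. The *mode switch* is the first instant at which a HI-job has received $C_i^L$ without signalling.

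**MC-Schedulable.** A scheduler is *correct* if HI-jobs always meet their deadlines, and all jobs meet their deadlines whenever no job exceeds $C_i^L$. It is *non-clairvoyant* if its rates before any time $t$ depend only on the releases and completions before $t$. A system is *MC-schedulable at speed $s$* if it has a correct non-clairvoyant scheduler at that speed.

### 2.1 Dual-rate and Multi-rate Fluid Models

In both models every task has one constant LO-mode rate, and these rates sum to at most $sm$. After the switch a HI-task uses either one constant rate [11] or a fixed sequence of rates [14]. We use the following result of [4]. If all $u_i\le3/4$ and $\sum_iu_i^\chi\le3m/4$ for both $\chi$, then MCF finds correct unit-speed rates in polynomial time. These conditions hold whenever a clairvoyant scheduler succeeds at speed $3/4$.

## 3 Adaptive Fluid Scheduling Model

The adaptive model lets the mode switch be announced at an arbitrary time. It also allows tasks that stand for many original tasks, and so may use more than one processor.

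A task is now a tuple $(T_i,C_i^L,C_i^H,\kappa_i)$, where $\kappa_i>0$ is its *width*. Besides LO- and HI-tasks we allow *dormant* tasks, with $C_i^L=0<C_i^H$. The systems of Sect. 2 are called *ordinary*. They have no dormant tasks, and all their widths are $1$.

**Definition 1 (Feasibility).** A *behavior* consists of a legal release sequence and a switch time $t^*\in[0,\infty]$. A *speed-$s$ scheduler* gives each released job of $\tau_i$ a rate in $[0,s\kappa_i]$, with total rate at most $sm$. Its rates before any time $t$ depend only on the events (releases and the switch) before $t$. A released job is

- *cleared* once it has received $C_i^L$ at a time strictly before $t^*$;
- *settled* at time $t$ if it has been cleared, or if $t\ge t^*$ and it has received $C_i^H$.

The system is *$s$-feasible* if some speed-$s$ scheduler settles every job by its deadline in every behavior.

We may assume that such a scheduler does not serve settled jobs. It then serves at most one job of each task at a time.

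**Proposition 1.**

(a) An ordinary system is MC-schedulable at speed $s$ iff it is $s$-feasible.

(b) An $s$-feasible system has $u_i\le s\kappa_i$ for all $i$, and $\sum_iu_i^\chi\le sm$ for both $\chi$.

(c) A scheduler witnessing that an ordinary system is $1$-feasible serves a HI-job, before $t^*$, only within $D_i=T_i-C_i^H+C_i^L$ of its release.

*Proof.* (a) Given a correct non-clairvoyant scheduler, simulate it with every job needing $C_i^L$. From $t^*$ on, let every uncleared HI-job, present or future, need $C_i^H$. This changes no observation before $t^*$. Jobs due before $t^*$ are therefore cleared, and uncleared HI-jobs receive $C_i^H$ in time. The remaining LO-jobs are settled by definition.

Conversely, simulate a scheduler of Definition 1, and discard any service given to completed jobs. Announce the true mode switch as $t^*$. A cleared job has completed, as otherwise the switch would have occurred earlier. Correctness follows.

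(b) Use periodic releases with $t^*=\infty$, and then with $t^*=0$.

(c) Suppose the job would reach $C_i^L$ at time $t$ in the absence of a switch. If $t^*=t$, it is not cleared and needs $C_i^H-C_i^L$ more time. So $t$ is within $D_i$ of its release. ∎

From now on, $1/\varepsilon$ is a power of two, logarithms are binary, and $O(\cdot)$ hides absolute constants. Starting from speed $1$, we lose $O(\varepsilon)$ a fixed number of times. We take $\varepsilon$ small enough that all speeds stay in $[1,2]$.

Most proofs build a scheduler by simulating a given one, called the *guide*. Unless stated otherwise, the guide is told the true switch time. Tasks not mentioned pass their releases to the guide and copy its rates. A job is run *privately* if it receives a fixed rate outside the simulation. Running privately at rate $u_i$ for time $T_i$ always settles a job.

**Lemma 1.** Suppose a speed-$a$ scheduler settles every job of every task $\tau_i$ within $bT_i$ of its release, where $b\ge1$. Then the system is $ab$-feasible.

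*Proof.* Multiply all event times by $b$ and pass them to this scheduler. The releases remain legal. At time $t$, use $b$ times its rates at time $bt$. ∎

It thus suffices to build schedulers that exceed the rate limits, the capacity and the deadlines by factors $1+O(\varepsilon)$. We use this without further comment.

**Lemma 2 (Perturbation).** Let $\tau$ be $s$-feasible. Let $\tau'$ have the same widths, periods $T_i'\ge(1-2\varepsilon)T_i$, and budgets at most $C_i^\chi+4\varepsilon^2u_iT_i$. Then $\tau'$ is $(s+O(\varepsilon))$-feasible.

*Proof.* First suppose releases are at least $T_i$ apart. Run each job privately at rate $4\varepsilon u_i$ for time $\varepsilon T_i$, and then release it to the guide. It is settled within $(1+\varepsilon)T_i$. By Proposition 1(b), the private rates respect the widths and total $O(\varepsilon m)$. To handle the periods $T_i'$, rescale time as in Lemma 1 with $b=(1+\varepsilon)/(1-2\varepsilon)$. ∎

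## 4 Schedulability Test

Let $\tau$ be an ordinary system satisfying the necessary conditions for $1$-feasibility,
$$u_i\le1\ \text{ for all } i,\qquad \sum_iu_i^L\le m,\qquad \sum_iu_i^H\le m. \tag{1}$$
The derivation has four steps.

1. Separate a few heavily loaded time scales from the rest.
2. Replace the tasks on lightly loaded scales by a few *pools*.
3. Replace the tasks on heavily loaded scales by a few *bundles*.
4. Express the feasibility of the resulting system as a finite game.

### 4.1 Separating time scales

For an integer $k\ge0$, let $\beta=\beta(k)\le\varepsilon$ be the largest power of $1/2$ for which
$$\nu\beta\le\varepsilon^3/4,\qquad\text{where } \nu=4(k+1)\varepsilon^{-6}\log(1/\beta). \tag{2}$$
Put $\eta=\varepsilon^4\beta^3/60$ and $h=3/\beta$. Let $F(k)\ge1/\eta$ be an integer computable from $\varepsilon$ and $k$. It is fixed in Sect. 6.

An *octave* is an interval $[2^a,2^{a+1})$ with $a\in\mathbb Z$. The distance between two octaves is the difference of their indices. The *load* of an octave is the total utilization of the tasks with periods in it. By (1), the loads sum to at most $2m$.

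Let $\mathcal O_0=\emptyset$. Let $\mathcal O_{j+1}$ consist of the octaves within distance $F(|\mathcal O_j|)$ of $\mathcal O_j$, together with those of load above $m/F(|\mathcal O_j|)$. These sets increase. Hence, for some $j<2/\varepsilon$, the load of $\mathcal O_{j+1}\setminus\mathcal O_j$ is at most $\varepsilon m$. Fix the first such $j$ and put $k=|\mathcal O_j|$. This fixes $\beta,\nu,\eta,h$ and $F=F(k)$.

One step of the construction turns $x$ octaves into at most $(2F(x)+1)x+2F(x)$. So $k$ is bounded by a computable function of $\varepsilon$.

Call a task *dense* if its octave is in $\mathcal O_j$, *reserved* if it is in $\mathcal O_{j+1}\setminus\mathcal O_j$, and *sparse* otherwise. Reserved tasks can be run privately at total rate at most $\varepsilon m$, so we delete them.

Every octave containing a sparse task has load at most $\eta m$. The octaves of $\mathcal O_j$ divide the sparse tasks, ordered by period, into at most $k+1$ *bands*. A period in a band differs by a factor of at least $2^F$ from every remaining period outside that band.

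### 4.2 Sparse tasks

For a sparse task $\tau_i$ and a mode $\chi$ with $u_i^\chi>0$, put $\varphi_i^\chi=1$, with one exception: for a HI-task, $\varphi_i^L$ is $D_i/T_i$ rounded up to a multiple of $\varepsilon$. Define $\theta_i^\chi=u_i^\chi/\varphi_i^\chi$. Since $C_i^L\le D_i\le T_i$ for HI-tasks, we have
$$\varepsilon\le\varphi_i^\chi\le1,\qquad \theta_i^\chi\le\min\{1,u_i^\chi/\varepsilon\}.$$

After a release at time $r$, we call $\tau_i$ *active* during $[r,r+\varphi_i^LT_i)$. Because sparse tasks are spread over many scales, their active intervals cannot be made to coincide for long.

**Lemma 3.** Let $\mathcal K$ be a set of sparse tasks with any legal releases. Let $X(t)$ be the sum of $\theta_i^L$ over the tasks of $\mathcal K$ active at $t$. Let $W$ be an interval with $|W|\ge\varepsilon T_i$ for all $\tau_i\in\mathcal K$. Then
$$X(t)\le\beta m+\sum_{\mathcal K}u_i^L$$
throughout $W$, except on a set of measure at most $\varepsilon\beta|W|$.

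*Proof.* Drop the superscript $L$ on $\theta$ and $\varphi$. For each release $r$ of $\tau_i$, put $Z_i=\theta_i(1-\varphi_i)$ on the active interval and $Z_i=-\theta_i\varphi_i$ on the rest of $[r,r+T_i)$. Put $Z_i=0$ elsewhere. Then $|Z_i|\le\theta_i$ and $X-\sum u_i^L\le\sum Z_i$.

The integral of $Z_i$ over each $[r,r+T_i)$ is zero, and its running integral stays in $[0,\theta_iT_i]$. So its integral over any interval is at most $\theta_iT_i$ in absolute value.

The interval $W$ splits into at most $3|W|/T_j+7\le10|W|/(\varepsilon T_j)$ intervals on which $Z_j$ is constant. Hence
$$\Big|\int_WZ_iZ_j\Big|\le\frac{10}{\varepsilon}\,\theta_i\theta_j\frac{T_i}{T_j}\,|W|.$$
For fixed $j$, summing octave by octave gives
$$\sum_{i:\,T_i\le T_j}\theta_i\frac{T_i}{T_j}\le\frac{\eta m}{\varepsilon}\Big(1+1+\frac12+\frac14+\cdots\Big)=\frac{3\eta m}{\varepsilon}.$$
Also $\sum_j\theta_j\le m/\varepsilon$. Therefore
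$$\int_W\Big(\sum_iZ_i\Big)^2\le\frac{60\eta m^2}{\varepsilon^3}|W|=\varepsilon\beta\,(\beta m)^2|W|.$$
Chebyshev's inequality completes the proof. ∎

**Definition 2 (Pools).** Let $\vartheta_c=(1+\varepsilon)^{-c}$, and let $J$ be least with $\vartheta_J\le\beta$. For each band and each mode $\chi$, divide the tasks of the band with $u_i^\chi>0$ into classes $0,\dots,J$. Class $c<J$ has $\vartheta_{c+1}<\theta_i^\chi\le\vartheta_c$, and class $J$ has $\theta_i^\chi\le\vartheta_J$.

The *pool* of a nonempty class $\mathcal K$ with index $c$ is a task with utilization and width
$$V=\beta m+\sum_{\mathcal K}u_i^\chi,\qquad \kappa=V/\vartheta_c .$$
It is a LO-task if $\chi=L$, and dormant if $\chi=H$. Its period $P$ has two versions. A *long* pool has $\varepsilon^{-2}$ times the largest period in the band. A *short* pool has $\varepsilon^2$ times the smallest.

A sparse HI-task thus belongs to two pools. There are at most $2(k+1)(J+1)\le\nu$ pools.

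**Lemma 4.**

(a) If $\tau$ is $1$-feasible, then replacing its sparse tasks by long pools gives a $(1+O(\varepsilon))$-feasible system.

(b) If replacing them by short pools gives an $s$-feasible system, then $\tau$ is $(s+O(\varepsilon))$-feasible.

*Proof.* (a) Run the pools with $V\le\beta m/\varepsilon$ privately. By (2), this costs at most $\varepsilon m$. Every other pool has $\sum_{\mathcal K}u_i^\chi\ge(1-\varepsilon)V$.

A pool job released at $r$ needs service only if the pool is LO and $r<t^*$, or the pool is dormant and $r\ge t^*$. For such a job, release every $\tau_i\in\mathcal K$ to the guide at the times
$$r+T_i,\ r+2T_i,\ \dots,\ r+(\lfloor P/T_i\rfloor-1)T_i .$$
For a LO pool, omit the releases at or after $t^*$. The releases for dormant pools are at least $T_i$ after $t^*$, so the whole sequence is legal. These jobs are due by $r+P$. If none is omitted, their mode-$\chi$ budgets total at least
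$$\sum_{\mathcal K}u_i^\chi(P-2T_i)\ge(1-2\varepsilon)VP.$$

Give the pool job the total rate of these guide jobs. For a LO pool, do so only before $t^*$, and only while $X(t)\le V$.

We check the width. If $c=J$, then $\kappa\ge m$. If $c<J$, then at most $V/\vartheta_{c+1}=(1+\varepsilon)\kappa$ guide jobs contribute at once, each at rate at most $1$. For a dormant pool this bounds the size of the whole class. For a LO pool it follows from $X(t)\le V$, because the guide serves only active tasks by Proposition 1(c).

By Lemma 3, a LO pool job loses at most $m\varepsilon\beta P\le\varepsilon VP$ while $X(t)>V$. Multiplying the pool rates by $1/(1-3\varepsilon)$ therefore settles the dormant jobs and the LO jobs due before $t^*$. The other LO jobs are settled by the switch.

(b) Release every pool to the guide periodically from time $0$. Let $\rho(t)$ be the rate of a pool. Counting whole periods gives
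$$\int_I\rho\ge V(|I|-2P). \tag{3}$$
This holds for intervals $I\subseteq[0,t^*]$ if the pool is LO, and for intervals $I\subseteq[t^*,\infty)$ if it is dormant. The *share* of $\tau_i$ in the pool is the rate $\theta_i^\chi\rho(t)/V$. As $\rho\le s\min\{\kappa,m\}$, a share is at most $\min\{s,2\theta_i^\chi/\beta\}$.

*Before the switch.* Order each class by increasing period. Give an active task its share of its LO pool, unless the active tasks up to and including it have total $\theta^L$ above $V$. The shares given out total at most $\rho(t)$.

Apply Lemma 3 to the tasks up to $\tau_i$, with $W$ an active interval of $\tau_i$. The job is denied its share for at most $\varepsilon\beta\varphi_i^LT_i$ time, and so loses at most $2\varepsilon C_i^L$. Also $2P\theta_i^L\le2\varepsilon C_i^L$. By (3), at any age $a\le\varphi_i^LT_i$ reached by time $t^*$, the job has received at least
$$\theta_i^La-4\varepsilon C_i^L. \tag{4}$$
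We multiply all shares by $1/(1-4\varepsilon)$. Then every job whose active interval ends before $t^*$ is cleared.

*HI-jobs released at or after $t^*$.* Give each such job its multiplied share of its dormant pool until its deadline. Before multiplication these shares total at most $\rho(t)$. By (3), the job receives at least $u_i^H(T_i-2P)/(1-4\varepsilon)\ge C_i^H$.

*Carry-over jobs.* An uncleared HI-job released before $t^*$ has some age $a\le\varphi_i^LT_i$ at $t^*$. Run it privately at rate $\min\{1,u_i/\varepsilon\}$, starting at $t^*+\varepsilon T_i$. This takes at most $T_i$ time.

If the rate is $u_i/\varepsilon$, the job finishes by age $(1+2\varepsilon)T_i$. If the rate is $1$, then by (4) and $\theta_i^L\le1$ it finishes by age
$$a(1-\theta_i^L)+C_i^H+5\varepsilon T_i\ \le\ \varphi_i^LT_i-C_i^L+C_i^H+5\varepsilon T_i\ \le\ (1+6\varepsilon)T_i .$$

At time $t^*+x$, only tasks with $x/2\le T_i\le x/\varepsilon$ are run in this way. They occupy at most $\log(1/\varepsilon)+3$ octaves. Their total rate is thus at most $(\log(1/\varepsilon)+3)\eta m/\varepsilon\le\varepsilon m$. ∎

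### 4.3 Dense tasks

Round the period and utilization of each dense task down to the form $a2^b$, where $a,b$ are integers and $\varepsilon^{-2}\le a<2\varepsilon^{-2}$. We call $a$ the *mantissa*. For a HI-task, round the ratio $C_i^L/C_i^H$ up to a multiple of $\varepsilon^2$. Each budget changes by at most $2\varepsilon^2u_iT_i$. By Lemma 2, rounding costs $O(\varepsilon)$ in speed in either direction.

Divide the rounded tasks into *families*. The tasks of a family agree in criticality, period, budget ratio and utilization mantissa. Among tasks that agree in this way, those with $u_i<\beta$ form one *light* family, and the rest form one family for each value of $u_i$. The number of families is at most $2k\varepsilon^{-6}(\log(1/\beta)+2)\le\nu$.

**Definition 3 (Bundles).** Let a family have period $T$, total utilization $U$ and largest utilization $w$. If $w\ge\beta m$, keep it unchanged. Otherwise put $g=w\lceil\beta m/w\rceil$, so that $\beta m\le g<2\beta m$. Replace the family by $\lfloor U/g\rfloor$ *bundles*. Each bundle has utilization $g$, width $g/w$, and the criticality, period and budget ratio of the family.

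All utilizations in a family have the form $w/2^a$. So any of its subsets with total at least $g$ contains a subset with total exactly $g$: add tasks in decreasing order of utilization. The bundles of a light family have width at least $m$.

**Lemma 5.** If either the system before bundling or the system after bundling is $s$-feasible, then the other is $(s+O(\varepsilon))$-feasible.

*Proof.* In both directions, delay each release in a replaced family to the next multiple of $\varepsilon T$. This preserves the separation $T$. The jobs of the family then released together form a *cohort*.

*From bundles to tasks.* Split each cohort into groups of total utilization $g$ and a remainder of total less than $g$. Run the remainders privately, at a cost of at most $g/\varepsilon$ per family.

Release each group to the guide as a job of an available bundle. One is available because the jobs released in any interval $(t-T,t]$ belong to distinct tasks, and so form at most $\lfloor U/g\rfloor$ groups. Give each member of a group the fraction $u_i/g$ of its bundle's rate. This is at most $su_i/w\le s$, and the member is settled together with the bundle job.

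*From tasks to bundles.* Assign to the bundles disjoint sets of tasks, each of total utilization $g$. When a bundle job is released, release all its tasks to the guide. The *progress* of a job is its service divided by its utilization. The progress needed for clearing is the same throughout the family, as is the progress needed after a switch.

Consider a cohort of $\ell$ bundle jobs. At time $t$, arrange its guide jobs along $[0,\ell g]$ by decreasing progress, with each job occupying length $u_i$. Let $Q_t$ be the resulting step function of progress. At $t^*$, the cleared jobs occupy an initial segment $[0,x]$. From then on keep them there, and sort only the others. (If there is no switch, take $x=\ell g$.) Give the $p$th bundle job the cumulative service
$$\int_{(p-1)g}^{pg}Q_t .$$

Sorting is monotone, so these services do not decrease. Their sum is the guide's service to the cohort. In a family that is not light, every progress value grows at rate at most $s/w$, and therefore so does $Q_t$. In a light family the width is at least $m$. In both cases the widths are respected.

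Bundle jobs lying inside $[0,x]$ are cleared in time. Those lying inside $[x,\ell g]$ receive their HI-budget in time. At most one bundle job of the cohort straddles $x$. From $t^*$ on, run it privately at rate $\min\{sg/w,g/\varepsilon\}$ instead.

If this rate is $g/\varepsilon$, the job finishes within $\varepsilon T$. Otherwise $w>\varepsilon\ge\beta$, so the family is not light. At $t^*$ the bundle job has at least the progress of an uncleared guide job, namely the one at the right end of its segment. It then advances at least as fast as that job, and so finishes no later.

A straddling job belongs to a cohort released in $[t^*-T,t^*)$, and each family has at most $1/\varepsilon$ such cohorts. In either direction, the private rates thus total at most $2\nu\beta m/\varepsilon^2\le\varepsilon m$. ∎

Let $\tau^\uparrow$ and $\tau^\downarrow$ be the systems obtained by all the steps above, with long and short pools respectively. We call them the *kernels* of $\tau$.

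**Theorem 1.** Let $\tau$ be an ordinary system satisfying (1).

(a) If $\tau$ is $1$-feasible, then $\tau^\uparrow$ is $(1+O(\varepsilon))$-feasible.

(b) If $\tau^\downarrow$ is $s$-feasible, then $\tau$ is $(s+O(\varepsilon))$-feasible.

(c) Each kernel has at most $h$ tasks, all with $\kappa_i\ge u_i\ge\beta m$. Corresponding tasks of the two kernels have the same $u_i^L,u_i^H,\kappa_i$ and the same order by period. Each ratio of consecutive periods is either equal in the two kernels, or at least $\varepsilon^22^F$ in both.

*Proof.* Parts (a) and (b) combine the deletion of reserved tasks with Lemmas 4, 2 and 5.

The inequalities $\kappa_i\ge u_i\ge\beta m$ hold by construction. The total utilization of a kernel is at most $2m+\nu\beta m\le3m$, so it has at most $h$ tasks. The kernels differ only in the common period of the pools of each band. In both versions this period is within a factor $\varepsilon^{-2}$ of a period of the band, and all bands are shifted in the same direction. The last claim now follows from the separation $2^F$ of Sect. 4.1. ∎

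### 4.4 The scheduling game

We *normalize* a kernel in two steps. Divide all budgets and widths by $m$, so that the capacity at speed $s$ becomes $s$. Then scale all periods and budgets by a common factor, so that the shortest period is $2/\varepsilon$. Feasibility is unaffected, and now $\kappa_i\ge u_i\ge\beta$.

**Definition 4 (Scheduling game).** For a system $\sigma$ in these units, round $t=0,1,\dots$ of the game $\Gamma_s(\sigma)$ has three moves.

1. The adversary releases jobs at time $t$, respecting the separations $\lfloor T_i\rfloor$.
2. The scheduler picks rates $x_i\in[0,s\kappa_i]$ for $[t,t+1)$. They are multiples of $\varepsilon\beta/h$ and sum to at most $s$. The service $x_i$ goes to the latest job of task $i$, if there is one.
3. The adversary may set $t^*=t+1$, if it has not yet switched.

Clearing and settling are checked only at integer times. The scheduler wins if every job is settled within $\lfloor T_i\rfloor$ of its release.

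A position needs to record only the mode, the next move, and the age, service and status of each task's latest job. Ages and services can be capped. This is therefore a finite safety game. One of the players has a winning strategy, which can be found by repeatedly deleting the scheduler's losing positions.

Put $\delta=\varepsilon^2\beta/(2h)$. For $0\le j\le2h$, let $\sigma[j]$ be obtained from $\sigma$ by adding $j\delta T_i$ to every nonzero budget and replacing $T_i$ by $(1-j\delta)T_i$. A winning strategy remains winning if periods increase or budgets decrease. So the game becomes harder as $j$ grows.

**Lemma 6.** Let $\sigma$ be a normalized kernel.

(a) If the scheduler wins $\Gamma_s(\sigma)$, then $\sigma$ is $(s+O(\varepsilon))$-feasible.

(b) If $\sigma$ is $s$-feasible, then the scheduler wins $\Gamma_{s+O(\varepsilon)}(\sigma[2h])$.

*Proof.* (a) Start the game one round early, and report an event at time $t$ as occurring at $\lceil t\rceil$. An integer smaller than $\lceil t^*\rceil$ is smaller than $t^*$. So jobs cleared in the game are really cleared. Every job is settled within $T_i+1\le(1+\varepsilon)T_i$.

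(b) Take $\sigma[2h]$, round its periods down, and subtract $1$ from them. The periods remain at least $(1-2\varepsilon)T_i$, and the budgets have grown by at most $\varepsilon^2u_iT_i$. By Lemma 2, this system has a guide of speed $s+O(\varepsilon)$.

In round $t$, simulate the guide over $[t,t+1)$, and round each task's service up to a permitted rate. Rounding adds at most $\varepsilon\kappa_i$ to each rate and at most $\varepsilon$ to the total.

If the adversary sets $t^*=t+1$, return the guide to time $t$ and announce the switch there. From then on, follow the guide with a lag of one round. The shortened periods ensure that delayed service reaches the right job by its deadline. Jobs cleared by the guide are cleared in the game, and all other jobs receive their HI-budgets. ∎

## 5 Properties of the Adaptive Fluid Model

**Invariance under period gaps.** A kernel has few tasks, but its periods may be exponentially far apart. We now show that the exact size of a large gap hardly matters. The proof matches a short play of a finite game with a long one. For a walk $\pi$, let $|\pi|$ be its length and $\#\pi$ its vector of edge counts.

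**Lemma 7.** Given $q\ge1$ and $\gamma\in(0,1)$, one can compute $N_0$ and $\lambda_0$ such that the following holds for all integers $N\ge N_0$ and reals $\lambda\ge\lambda_0$.

Take a directed multigraph with at most $q$ vertices and at most $q$ edges. Each vertex other than a sink belongs to one of two players, Short and Long. Each player has a strategy, which may depend on the whole history. Then from any start vertex there are walks $\pi,\pi'$ with the same last vertex such that

- $\pi$ follows Short's strategy, and $\pi'$ follows Long's;
- $|\pi|\le N$, with equality unless the last vertex is a sink;
- $\|\#\pi-\#\pi'/\lambda\|_1\le\gamma N$.

Moreover, $\pi'$ is built one edge at a time, and Long is asked only for its next move on $\pi'$.

*Proof.* The number $S=(q+1)^q$ bounds both the number of simple paths from a given vertex and the number of simple cycles. Put
$$K=\lceil24q/\gamma\rceil,\qquad\lambda_0=KS,\qquad N_0=16KSq/\gamma .$$
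The *erasure* of a walk is the simple path left after deleting each cycle as soon as it closes.

We extend $\pi$ and $\pi'$ in phases, after each of which they end at the same vertex. We stop when $|\pi|=N$ or that vertex is a sink. Every simple cycle has a *credit*, initially zero. A cycle is *rich* during a phase if its credit at the start of the phase is at least $K$, and *poor* otherwise.

*One phase.* We grow an extension $\omega$ of $\pi'$. For every path $p$ that has been the erasure of $\omega$ during the phase, we store a walk $z(p)$ such that

- $\pi z(p)$ follows Short's strategy;
- $z(p)$ has erasure $p$, and every cycle deleted from it is rich.

Initially $\omega$, its erasure and the stored walk are empty.

Let $p$ be the current erasure. If its last vertex belongs to Short, let $e$ be Short's move after $\pi z(p)$. Otherwise let $e$ be Long's move after $\pi'\omega$. Append $e$ to $\omega$, and let $p'$ be the new erasure. If $e$ closes a poor cycle, then $p'$ is a prefix of $p$, and we leave $z(p')$ unchanged. Otherwise we set $z(p')=z(p)e$, unless a walk at least as long is already stored for $p'$. Both properties above are preserved.

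By induction, the stored lengths are nondecreasing along the prefixes of the current erasure. Consequently, closing a rich cycle strictly increases $|z(p')|$.

The phase ends as soon as the current erasure $p$ has $|z(p)|=\min\{K,N-|\pi|\}$, or $|\omega|=\lfloor\lambda K\rfloor$, or a sink is reached. Stored lengths never decrease and never exceed $K$. So $\omega$ closes rich cycles at most $KS\le\lambda$ times.

At the end of the phase, append $z(p)$ to $\pi$ and $\omega$ to $\pi'$. A poor cycle gains credit $1/\lambda$ for each time it was deleted from $\omega$. A rich cycle loses credit $1$ for each time it is deleted from $z(p)$. Each credit changes by at most $K$, so all credits stay in $[0,2K]$.

*The error.* Let $E=\|\#\pi'/\lambda-\#\pi\|_1$ after $\Phi$ phases. The vector inside the norm has three parts:

- the cycles weighted by their credits, of norm at most $2KSq$;
- the final erasure of each phase, of norm at most $q$ per phase;
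- the rich cycles closed by each $\omega$, divided by $\lambda$, of norm at most $q$ per phase.

Hence $E\le2KSq+2q\Phi$.

Every phase but the last adds $K$ to $|\pi|$ or at least $\lambda K/2$ to $|\pi'|$. Since $|\pi'|/\lambda\le N+E$, we get $\Phi\le1+(3N+2E)/K$. Thus
$$E\le4KSq+\frac{\gamma N}4+\frac E6\le\frac{\gamma N}2+\frac E6,$$
and so $E\le\gamma N$. This holds after every phase and bounds $|\pi'|$, so the process stops. ∎

**Theorem 2.** From $\varepsilon,\beta$ and $R$ one can compute $\Lambda(R)\ge1$ with the following property.

Let $\sigma$ have at most $h$ tasks, all with periods at least $2/\varepsilon$. Suppose they are divided into *fast* tasks, with periods at most $R$, and *slow* tasks, with periods at least $\Lambda(R)$. For $\lambda\ge\Lambda(R)$, let $\sigma_\lambda$ be obtained by multiplying the slow periods and budgets by $\lambda$. Then for $s\le2$ and $0\le j<2h$:

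(a) if the scheduler wins $\Gamma_s(\sigma_\lambda[j+1])$, it wins $\Gamma_s(\sigma[j])$;

(b) if the scheduler wins $\Gamma_s(\sigma[j+1])$, it wins $\Gamma_s(\sigma_\lambda[j])$.

*Proof.* In both parts, call the game with index $j+1$ game B, and the game with index $j$ game A. Relax the fast tasks of B to their parameters in A, and fix a winning scheduler strategy in B. Given any adversary strategy in A, we construct a play that follows it and misses no deadline. The adversary then has no winning strategy, so the scheduler wins A.

*The fast graph.* Its vertices record the mode, the next move and the state of the fast tasks. Its edges are the moves, with slow releases omitted but all rates $x_i$ retained. A missed fast deadline leads to a sink. This graph is the same for A and B, and its size is at most some $q$ computable from $\varepsilon,\beta,R$.

Put $\gamma=\delta/20$. Choose $N$ and $\lambda_0$ so that Lemma 7 applies with $3N$ moves and accuracy $\gamma/3$. Set $\Lambda(R)=\max\{\lambda_0,20N/\delta\}$.

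*Slots.* We build plays of A and B together, in pieces called *slots*. Each slot is one application of Lemma 7. Of the two fixed strategies, the one in the unstretched game is Short's and the one in the stretched game is Long's.

Until the switch occurs, we treat vertices after the switch as sinks. The switch therefore ends a slot, and it is the same slot in both games. Every slot consists of whole rounds.

The slow releases in A are determined by the adversary's strategy. If a slow job is released in A during slot $a$, we release a *copy* in B at the start of slot $a+1$. Thus, given the earlier slots, both strategies act as strategies on the fast graph.

We show below that the copies are released legally. Then B misses no deadline. As the two plays end each slot at the same vertex, A misses no fast deadline.

*Comparing the plays.* Measure time and service in the stretched game in units of $\lambda$. The two lengths of a slot differ by at most $\gamma N$. The two services to any task in it differ by at most $2\gamma N$. In both games, all slots have length at most $2N$, and all but at most one have length at least $N/2$.

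Fix a slow task with period $T$ in $\sigma$, so that $1\le N\le\delta T/20$. A run of consecutive slots of length at most $T$ in B has at most $3T/N$ slots. Over such a run,
$$\text{lengths differ by at most }0.15\,\delta T,\quad\text{and services by at most }0.3\,\delta T. \tag{5}$$
Let $T^A$ and $T^B$ be the task's relative deadlines in the two games. Then $T^B\le(1-\delta)T$ and $T^A\ge T^B+0.95\,\delta T$.

Consider a job released in A during slot $a$. Let $b\ge a$ be any slot that starts in B before the deadline of the copy. In B, slots $a+1,\dots,b$ have length at most $T^B+2N\le T$. By (5), the length of slots $a,\dots,b$ in A is at most
$$T^B+4N+0.15\,\delta T<T^A .$$
So slot $b$ ends in A before the job is due, and hence before the task's next release. By induction over the slots, all copies are released legally.

*Slow deadlines.* Now let $b$ be the last such slot. There are three cases.

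- *The copy is cleared and its LO-budget is zero.* The copy was released before the switch. So was the job, which is therefore cleared on release.
- *The copy is cleared and its LO-budget is positive.* Let $b'\le b$ be the slot in which the copy completes that budget. The budget is $\delta T$ larger in B than in A. By (5), at the end of slot $b'$ the job exceeds its own LO-budget by at least $0.7\,\delta T>2$. It had thus reached that budget one round earlier, which is strictly before any switch. So it is cleared.
- *The copy is not cleared by its deadline.* Then the switch occurs by the end of slot $b$ in both games, and the copy has received its HI-budget by then. This budget is either zero in both games or $\delta T$ larger in B. By (5), the job has received its HI-budget too.

In each case the job is settled in time. ∎

In part (b), Long is the adversary of game A. By the last sentence of Lemma 7, the construction is then an explicit online strategy for A.

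**Mapping to non-fluid platform.** Fractional rates can be removed at a further cost of $O(\varepsilon)$ in speed. As in the mappings of [11, 14], we use McNaughton's rule [13]. It schedules, within an interval of length $\Delta$, any amounts that are each at most $s\Delta$ and total at most $sm\Delta$.

**Lemma 8.** An $s$-feasible ordinary system has a correct non-clairvoyant scheduler of speed $s+O(\varepsilon)$ in which each processor runs one job at a time.

*Proof.* Put $\Delta=\varepsilon\min_iT_i$. Lemma 2 gives a guide for the periods $T_i-2\Delta$. Delay releases to multiples of $\Delta$. At each such multiple $t$, simulate the guide over $[t,t+\Delta)$, and deliver the resulting amounts by McNaughton's rule.

If the mode switch occurs in $(t,t+\Delta]$, finish that interval. Then return the guide to $t$, announce the switch there, and follow it with lag $\Delta$. Jobs that the guide cleared before $t$ have really completed, since no overrun occurred by time $t$. The total delay is at most $2\Delta$. ∎

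## 6 Rate Assignment Strategy

Our strategy, NOVA (Near-Optimal Variable-rate Assignment), shortens the large period gaps of a kernel and solves the resulting game. Define
$$R_1=2/\varepsilon,\qquad\Lambda_j=\Lambda(R_j),\qquad R_{j+1}=R_j\Lambda_j^2\qquad(1\le j<h).$$
These numbers depend only on $\varepsilon$ and $\beta$, and hence only on $\varepsilon$ and $k$. We can therefore fix $F(k)$ as the least integer with
$$F(k)\ge1/\eta\qquad\text{and}\qquad\varepsilon^22^{F(k)}\ge R_h. \tag{6}$$

**Definition 5 (Compression).** Sort the tasks of a normalized kernel by period. For $j=1,2,\dots$ in turn, test whether $T_{j+1}/T_j\ge\Lambda_j^2$. If so, divide the periods and budgets of all tasks after the $j$th by $\lambda=T_{j+1}/(\Lambda_jT_j)$.

Step $j$ changes only the $j$th ratio of consecutive periods, and leaves it at most $\Lambda_j^2$. So $T_j\le R_j$ when step $j$ begins. If the step changes anything, then $\lambda\ge\Lambda_j$, and the shortened periods are at least $\Lambda_j$. Theorem 2 thus applies to every such step.

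By Theorem 1(c) and (6), any ratio that differs between the two kernels is replaced by $\Lambda_j$ in both. Hence $\tau^\uparrow$ and $\tau^\downarrow$ compress to the *same* system, which we call $\tau^\circ$.

By Theorem 1(a) and Lemma 6(b), there is an absolute constant $c$ such that the scheduler wins $\Gamma_{1+c\varepsilon}(\tau^\uparrow[2h])$ whenever $\tau$ is $1$-feasible. Put $s_0=1+c\varepsilon$.

**Algorithm 1: NOVA**

*Input:* $\tau$, $m$, $\varepsilon$.

1. If (1) fails, declare Failure.
2. Compute $\tau^\downarrow$, normalize it, and compress it to $\tau^\circ$.
3. Solve $\Gamma_{s_0}(\tau^\circ[h])$. A game with no tasks counts as won.
4. If the scheduler wins, declare Success and return a winning strategy. Otherwise declare Failure.

**Lemma 9.** If $\tau$ is $1$-feasible, then NOVA succeeds. If NOVA succeeds, then $\tau$ is $(1+O(\varepsilon))$-feasible.

*Proof.* Suppose $\tau$ is $1$-feasible. Then (1) holds, and the scheduler wins $\Gamma_{s_0}(\tau^\uparrow[2h])$. Apply Theorem 2(a) to each of the fewer than $h$ steps that compress $\tau^\uparrow$. It follows that the scheduler wins $\Gamma_{s_0}(\tau^\circ[h])$.

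Conversely, suppose the scheduler wins this game. Undo the compression of $\tau^\downarrow$ step by step, using Theorem 2(b). This gives a winning strategy for $\Gamma_{s_0}(\tau^\downarrow)$. Now apply Lemma 6(a) and Theorem 1(b). ∎

**Algorithm Complexity.** The numbers $k,h,F$ and $R_h$ are bounded by computable functions of $\varepsilon$. Apart from computing them, building $\tau^\circ$ needs only sorting, rounding and arithmetic on numbers of polynomial length. The final game has at most $h$ tasks, with periods at most $R_h$, so its size is bounded in terms of $\varepsilon$. NOVA thus runs in time $f(\varepsilon)\cdot\mathrm{poly}$ for a computable $f$.

The run-time scheduler is explicit, since every step in the second half of Lemma 9 is an online simulation. Each of the fewer than $h$ uses of Theorem 2(b) stores a number of counters and copies of the inner strategy's state that is bounded in terms of $\varepsilon$. A round lasts $\Omega(\varepsilon^3\min_iT_i)$ real time. The remaining simulations have a bounded number of events per job, in addition to the starts of rounds. The scheduler therefore uses $f(\varepsilon)\cdot\mathrm{poly}(n)$ arithmetic operations in any interval of length $\min_iT_i$, for a suitable computable $f$.

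**Theorem 3 (Approximation scheme).** There are a computable function $f$ and a test with the following properties. The test takes a dual-criticality implicit-deadline sporadic system $\tau$, a number $m$ of identical processors, and a rational $\varepsilon>0$. It runs in time $f(\varepsilon)$ times a fixed polynomial in the input length.

1. If it accepts, it returns a correct non-clairvoyant scheduler for $\tau$ at unit speed, with preemption and migration allowed.
2. It accepts whenever some non-clairvoyant scheduler is correct for $\tau$ at speed $1/(1+\varepsilon)$.
3. It accepts whenever some clairvoyant scheduler is correct for $\tau$ at speed $3/4$.

*Proof.* First run MCF, and return its rates if it succeeds. This gives the third property, by Sect. 2.1.

Otherwise, let $\tau'$ be $\tau$ with all budgets multiplied by $1+\varepsilon$. Run NOVA on $\tau'$, with an accuracy small enough that the speed in Lemma 9 is at most $1+\varepsilon$. Accept if NOVA succeeds.

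If $\tau$ is MC-schedulable at speed $1/(1+\varepsilon)$, then $\tau'$ is $1$-feasible by Proposition 1(a), and NOVA succeeds. If NOVA succeeds, it yields a scheduler for $\tau'$ at speed $1+\varepsilon$. Dividing its rates by $1+\varepsilon$ and applying Proposition 1(a) gives a correct unit-speed scheduler for $\tau$. ∎

**Theoretical performance.** Theorem 3 lowers the approximation ratio from $4/3$, which is tight for SOMA by Example 1, to $1+\varepsilon$. The test may reject systems that are schedulable only with a speed margin below $1+\varepsilon$. Any other sufficient test, including SOMA, can be run alongside it without affecting the three properties. Some margin is unavoidable, as the following consequence of a result of Ekberg and Yi [7] shows.

**Proposition 2.** With $m$ part of the input, deciding whether an ordinary system is MC-schedulable at unit speed is coNP-hard.

*Proof.* It is coNP-hard to decide whether $n$ sporadic tasks $(C_i,D_i,T_i)$, with $C_i\le D_i\le T_i$, are feasible on one preemptive processor [7]. Given such tasks, take $m=n$. Create HI-tasks with periods $T_i$ and budgets $C_i^L=C_i$ and $C_i^H=C_i+T_i-D_i$. Add $n-1$ LO-tasks of utilization $1$.

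Suppose the given tasks are feasible. Before the switch, give each LO-task a processor, and run the HI-tasks on the last processor by EDF with deadlines $D_i$. After the switch, give each HI-task its own processor. Each HI-job can then receive $C_i^L$ by age $D_i$ and $C_i^H$ by age $T_i$.

Conversely, suppose the new system is MC-schedulable. Release the LO-tasks periodically, with no switch. This leaves total rate $1$ for the HI-tasks. By Proposition 1(c), each HI-job still receives $C_i$ within $D_i$. So the given tasks are feasible. ∎

## 7 Summary

For dual-criticality implicit-deadline sporadic tasks on identical processors, the dual-rate and multi-rate fluid models can need $4/3$ times the speed of the best non-clairvoyant scheduler. We showed that history-dependent rates reduce this factor to $1+\varepsilon$, in polynomial time for every fixed $\varepsilon$ and for any number of processors. The optimal speed-up bound $4/3$ against clairvoyant schedulers is retained.

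The dependence on $\varepsilon$ is far too large for an implementation, so we report no experiments. We leave open whether it can be made polynomial in $1/\varepsilon$, and whether a simple practical algorithm has approximation ratio below $4/3$.
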